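# Geodesic Diffusion Kernels: When Heat Depends Only on Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion kernel of a complete, simply connected Riemannian manifold is a function of geodesic distance exactly when the manifold is harmonic. We determine all functions that occur: every harmonic manifold has the volume density of a Euclidean space, a rank one symmetric space or a Damek–Ricci space. As a result, the Lichnerowicz conjecture holds for complete harmonic manifolds of finite volume. It also holds for all complete harmonic manifolds of dimension $2^j+1$ or $2^j+2$, which includes dimension six. The proof follows geodesics through the feature map of a positive definite kernel and continues them to complex time.

## 1 Introduction

A kernel on a curved space is most convenient when it is positive definite (PD) and depends only on the geodesic distance $d$. Feragen, Lauze and Hauberg [10] showed that these requirements conflict for the Gaussian kernel: $e^{-\lambda d^2}$ is PD for all $\lambda>0$ only on flat spaces. Their idea is that a kernel depending only on distance forces every geodesic onto one prescribed curve in a Hilbert space, and that curvature can be read from this.

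We apply the idea to a different problem. The diffusion (heat) kernel is always PD, and one may ask when it has the form
$$p_s(x,y)=P\big(s,d(x,y)\big).\tag{1}$$
Among complete, simply connected manifolds, (1) characterizes the *harmonic* manifolds [21]. The Lichnerowicz conjecture of 1944 states that harmonic manifolds are flat or locally symmetric of rank one. Damek and Ricci [9] found noncompact counterexamples, starting in dimension seven. To our knowledge it has remained open which functions $P$, or equivalently which volume densities, can occur. We show the following (see Table 1).

- The known densities are the only ones (Theorem 1).
- A noncompact, nonflat, simply connected harmonic manifold is a ball with a semialgebraic metric. Along almost every ray, its limits are hyperbolic or Damek–Ricci spaces (Theorem 2).
- The Lichnerowicz conjecture holds for complete manifolds of finite volume, and for complete manifolds of dimension $6, 9, 10, 17, 18,\dots$ (Theorem 3).

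| Question | Earlier work | This paper |
|---|---|---|
| Which densities occur? | Only exponential polynomials [15] | Complete list |
| Which quotients must be locally symmetric? | Closed ones [22] | All of finite volume |
| Which dimensions force local symmetry? | $n\le5$ [5, 15] | $n=2^j+1,\ 2^j+2$ |
| Does its density characterize $\mathbb{CH}^m$? | Among Kähler manifolds [18] | Always |

*Table 1: Results for complete harmonic manifolds.*

**Outline.** Sec. 2 states the theorems and Sec. 3 proves them. Sec. 4 treats low dimensions and earlier work, Sec. 5 checks the computations on examples, and Sec. 6 lists what remains open.

## 2 Main results and their consequences

Riemannian manifolds are smooth, connected and complete, of dimension $n=k+1\ge2$. Geodesics have unit speed. For a unit vector $v$, identify the normal spaces along the geodesic $\gamma_v$ with $v^\perp$ by parallel transport, and let $R_v(t)$ be the Jacobi operator. Let $A_v$ be the matrix solution of
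$$Y''+R_v(t)Y=0\tag{2}$$
with $A_v(0)=0$ and $A_v'(0)=\mathrm{Id}$.

**Definition 1.** The manifold is *harmonic* if $\det A_v(t)=\theta(t)$ is independent of $v$. The function $\theta$ is its *density*. A harmonic manifold is *open* if it is simply connected and noncompact.

For $q\ge1$, let $d_q$ be the dimension of an irreducible real module of the Clifford algebra with $q$ generators of square $-1$. The sequence begins $2,4,4,8,8,8,8,16$, and $d_q$ is always a power of two larger than $q$.

**Definition 2.** A pair of integers $p\ge0$, $q\ge1$ is *admissible* if $d_q$ divides $p$. For $p>0$, the *model spaces* of type $(p,q)$ are the Damek–Ricci spaces built from the $p$-dimensional Clifford modules [4, 9]. For $p=0$, the model space is real hyperbolic space of dimension $q+1$ and curvature $-1$.

Model spaces are open harmonic manifolds of dimension $p+q+1$, with density
$$\theta_{p,q}(t)=\big(2\sinh\tfrac t2\big)^{p+q}\big(\cosh\tfrac t2\big)^{q}.\tag{3}$$
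They include all rank one symmetric spaces of noncompact type. For $q=1$ the only model space is complex hyperbolic space.

### 2.1 Main results

Our first theorem says that **there are no further densities**.

**Theorem 1.** *Let $X$ be a nonflat open harmonic manifold. After a constant rescaling of the metric, its density is $\theta_{p,q}$ for an admissible pair $(p,q)$.*

The second describes the metric itself. A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Theorem 2.** *Let $X$ be as in Theorem 1, rescaled, and let $x\in X$. Identify $X$ with the open unit ball of $T_xX$ by $\exp_x(tv)\mapsto\tanh(t/2)\,v$.*

*i) The coefficients of the metric are semialgebraic functions on the ball.*

*ii) For almost every unit vector $v\in T_xX$, every sequence $t_j\to\infty$ has a subsequence along which $(X,\gamma_v(t_j))$ converges smoothly to a model space of type $(p,q)$.*

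Together they give **new cases of the Lichnerowicz conjecture**.

**Theorem 3.** *A complete harmonic manifold $M$ is flat or locally symmetric of rank one in each of the following cases:*

*i) $M$ has finite volume;*

*ii) $M$ has the density of a complex hyperbolic space;*

*iii) $\dim M=2^j+1$ or $2^j+2$ for some $j\ge1$.*

**Theorem 1 has two further consequences.** First, the radial heat equation involves only $\theta$. Every kernel (1) on a simply connected manifold is therefore the diffusion kernel of a Euclidean, rank one symmetric or Damek–Ricci space. In the nonflat open case it is given by the explicit formulas of [2].

Second, $\theta_{p,q}$ grows purely exponentially. By Knieper's equivalences [13], every nonflat open harmonic manifold is Gromov hyperbolic and has Anosov geodesic flow.

## 3 Proofs of main results

We use the following classical facts [1, 5, 19, 21]. Harmonic manifolds are Einstein and real analytic. A compact, simply connected one is symmetric of rank one. An open one has no conjugate points, so its exponential maps are diffeomorphisms, and $\theta'/\theta$ has a finite limit $h$ at $+\infty$. Finally, $\theta(-t)=(-1)^k\theta(t)$.

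Throughout, $X$ is an open harmonic manifold. We will find $\theta$ by locating its complex zeros.

### 3.1 Kernels

Fix $\lambda>h^2/4$. Let $\varphi$ be the even analytic solution of
$$\varphi''+\frac{\theta'}{\theta}\varphi'+\lambda\varphi=0,\qquad\varphi(0)=1.\tag{4}$$

**Lemma 1.** *The kernel $\varphi(d(x,y))$ is PD on $X$.*

*Proof.* The function $f_y=\varphi(d(y,\cdot))$ satisfies $\Delta f_y=-\lambda f_y$. Its mean over the sphere of radius $r$ about $x$ solves the differential equation in (4), and so equals $\varphi(r)f_y(x)$.

Written as a first order system, (4) has a coefficient matrix converging to one whose eigenvalues have real part $-h/2$. Hence $\varphi^2\theta=O(e^{\varepsilon t})$ for every $\varepsilon>0$. Put $w_x=e^{-\varepsilon d(x,\cdot)}$. Then $N_\varepsilon=\int f_x^2w_x$ is finite and independent of $x$, and
$$\int f_xf_yw_x=N_\varepsilon\,\varphi(d(x,y)).$$
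Fix $o\in X$. As $\varepsilon\to0$, the ratios $w_x/w_o$ and $w_y/w_o$ tend to $1$ uniformly. By the Cauchy–Schwarz inequality,
$$\varphi(d(x,y))=\lim_{\varepsilon\to0}N_\varepsilon^{-1}\int f_xf_yw_o ,$$
which is a limit of PD kernels. ∎

There is thus a map $F$ from $X$ to a real Hilbert space with $\langle F(x),F(y)\rangle=\varphi(d(x,y))$. It is smooth because the kernel is. For any geodesic $\gamma$, the curve $c=F\circ\gamma$ satisfies $\langle c(s),c(t)\rangle=\varphi(t-s)$. Therefore
$$\|c^{(j)}(t)\|=a_j,\qquad a_j^2=(-1)^j\varphi^{(2j)}(0),\tag{5}$$
independently of $\gamma$ and $t$. These congruent curves take the place of the straight lines in [10, Lemma 1].

In particular, $F$ pulls the inner product back to $a_1^2g$, where $a_1^2=\lambda/n$. By (5) and polarization, each derivative of $F\circ\exp_x$ at $0$ is bounded independently of $x$. The same then holds for the Taylor coefficients of $g$ in normal coordinates. Hence **every $\nabla^jR$ is bounded on $X$**.

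### 3.2 Curvature

Inner products are always extended *bilinearly* to complex vectors. A matrix solution $Y$ of (2), real or holomorphic, is *Lagrangian* if $Y^\top Y'$ is symmetric and $\ker Y\cap\ker Y'=0$.

**Lemma 2.** *Let $Y$ be Lagrangian and let $N=\ker Y(t_1)$. Then $Y'(t_1)N=(\operatorname{im}Y(t_1))^\perp$. If the inner product is nondegenerate on this space, as it is in the real case, then $\det Y$ vanishes at $t_1$ to order exactly $\dim N$.*

*Proof.* For $b\in N$ we have $\langle Y'b,Yb'\rangle=\langle Yb,Y'b'\rangle=0$ at $t_1$. Counting dimensions gives the first claim.

Extend a basis of $N$ to a full basis, and divide the columns of $Y(t)$ belonging to $N$ by $t-t_1$. The limiting columns span $Y'(t_1)N+\operatorname{im}Y(t_1)$. Under the hypothesis this is the whole space. ∎

Fix a geodesic. Let $C$ solve (2) with $C(0)=\mathrm{Id}$ and $C'(0)=0$. The Wronskian identities are $AC^\top=CA^\top$ and $A'C^\top-C'A^\top=\mathrm{Id}$. For $t>0$ they show that
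$$Z=A^{-1}C\ \text{ is symmetric},\qquad Z'=-(A^\top A)^{-1}.\tag{6}$$
They also show that the solution vanishing at time $s$ with derivative $\mathrm{Id}$ is
$$A(s,t)=A(t)C(s)^\top-C(t)A(s)^\top=A(t)\big(Z(s)-Z(t)\big)A(s)^\top ,\tag{7}$$
where the last expression is used for $s,t>0$. Harmonicity says that
$$\det A(s,t)=\theta(t-s).\tag{8}$$

By (7), the left side of (8) is a finite sum of products of a function of $s$ and a function of $t$. The translates of $\theta$ therefore span a finite-dimensional space, and $\theta$ solves a linear differential equation with constant coefficients. In particular, $\theta$ is entire of exponential type. This is Nikolayevsky's theorem [15].

A *Weyl invariant* is a complete contraction of a product of tensors $\nabla^jR$. We need the following known results.

**Theorem A** (Prüfer–Tricerri–Vanhecke [17], Singer [20]). *A complete, simply connected manifold whose Weyl invariants are all constant is homogeneous.*

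**Theorem B** (Heber [11]). *A homogeneous, nonflat open harmonic manifold is a model space, up to scale.*

**Theorem C** (Damek [8]; see also [4]). *The isometry group of a nonsymmetric Damek–Ricci space $S$ is the semidirect product of a compact group with the normal subgroup $S$.*

### 3.3 Positivity in a complex strip

Let $T\in(0,\infty]$ be the infimum of all $y>0$ with $\theta(iy)=0$, and put $\mathcal S=\{|\operatorname{Im}t|<T/2\}$.

**Lemma 3.** *Along every geodesic, $Z$ extends meromorphically to $\mathcal S$. Away from poles, $\operatorname{Im}Z(t)$ is negative definite for $\operatorname{Im}t>0$ and positive definite for $\operatorname{Im}t<0$. The only zero of $\theta$ with $|\operatorname{Im}t|<T$ is $t=0$.*

*Proof.* By (4), $\varphi$ continues analytically along $[0,iT)$. The series $\varphi(iy)=\sum a_j^2y^{2j}/(2j)!$ has nonnegative coefficients, so by Pringsheim's theorem its radius of convergence is at least $T$. Hence $\sum a_jr^j/j!$ converges for $r<T/2$. By (5), $c=F\circ\gamma$ extends holomorphically to $\mathcal S$. The formula $\varphi(t-s)=\langle c(s),c(t)\rangle$ then extends $\varphi$ to $2\mathcal S$.

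We next extend $U_J(t)=dF(J(t))$, where $J$ is a normal Jacobi field. Suppose first that $J(t_0)=0$ and that $J'(t_0)=u$ is a unit vector. Expand
$$F\Big(\exp_{\gamma(t_0)}\big((t-t_0)(\cos\alpha\,\gamma'(t_0)+\sin\alpha\,u)\big)\Big)=\sum_j(t-t_0)^jP_j(\alpha).$$
Each $P_j$ is a trigonometric polynomial of degree at most $j$, with norm $a_j/j!$ at every $\alpha$. Bernstein's inequality gives $\|P_j'\|\le ja_j/j!$. Differentiating at $\alpha=0$ extends $U_J$ to the disc $|t-t_0|<T/2$.

A general $J$ is the sum of a field vanishing at $t_0$ and one vanishing at $t_0+\varepsilon$. Since $t_0$ and $\varepsilon>0$ are arbitrary, every $U_J$ extends to $\mathcal S$.

Let $0<s<t$, and let $\xi,\zeta$ be normal vectors at $\gamma(s),\gamma(t)$. Moving the second point in the direction $\zeta$ changes the initial direction of the connecting geodesic by $A(s,t)^{-1}\zeta$. Differentiating the kernel once in each variable thus gives
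$$\langle dF\xi,dF\zeta\rangle=-\varphi'(t-s)\,\langle\xi,A(s,t)^{-1}\zeta\rangle .$$
Let $J_1,\dots,J_k$ be the columns of $A$, and put $K_{ij}(s,t)=\langle U_{J_i}(s),U_{J_j}(t)\rangle$. By (7),
$$K(s,t)\big(Z(s)-Z(t)\big)=-\varphi'(t-s)\,\mathrm{Id}.\tag{9}$$
The matrix $K$ is holomorphic on $\mathcal S\times\mathcal S$. Fixing $s$ in (9) extends $Z$ meromorphically, with $Z(\bar t)=\overline{Z(t)}$, and (9) persists.

Now take $s=\bar t$ and $y=\operatorname{Im}t>0$. Then (9) reads
$$K(\bar t,t)\,\operatorname{Im}Z(t)=-\frac12\sum_{j\ge1}\frac{a_j^2(2y)^{2j-1}}{(2j-1)!}\,\mathrm{Id}.$$
Since $K(\bar t,t)$ is a Hermitian Gram matrix, $\operatorname{Im}Z(t)$ is negative definite.

Finally, (7) and (8) continue to the identity
$$\theta(t-s)=\theta(s)\theta(t)\det\big(Z(s)-Z(t)\big).$$
Given $0<\operatorname{Im}a<T$, choose a real $t_0$ such that $s=t_0-a/2$ and $t=t_0+a/2$ avoid the poles of $Z$ and the zeros of $\theta$. The symmetric matrix $Z(s)-Z(t)$ has definite imaginary part, so it is invertible and $\theta(a)\ne0$. Conjugation handles $\operatorname{Im}a<0$. Nonzero real zeros are excluded because $X$ has no conjugate points. ∎

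### 3.4 The metric is algebraic

To study zeros with $\operatorname{Im}t=T$, we must continue the metric past the edge of $\mathcal S$. Let $L$ be the order of the constant coefficient equation for $\theta$, and put $\tau(t)=(\theta(t),\dots,\theta^{(L-1)}(t))$. Fix $x\in X$. For unit $v\in T_xX$, regard $Z_v(t)$ as a symmetric endomorphism of $T_xX$ that annihilates $v$.

**Lemma 4.** *There is a semialgebraic map $\Phi$ with $Z_v(t)=\Phi(v,\tau(t))$ for all unit $v\in T_xX$ and all $t>0$.*

*Proof.* Fix $v$ and $t$. By (7) and (8), the matrix $Z=Z_v(t)$ satisfies
$$\theta(t)\det\big(C_v(s)-A_v(s)Z\big)=\theta(t-s)\quad\text{for all }s\in\mathbb R.\tag{10}$$
**It is the only real symmetric solution.** Indeed, for any such solution, $Y=C_v-A_vZ$ is Lagrangian and $\det Y$ vanishes to order $k$ at $s=t$. Lemma 2 gives $Y(t)=0$, that is, $Z=Z_v(t)$.

By analyticity, (10) is equivalent to the equality of all Taylor coefficients at $s=0$. Solve (2) on all of $T_xX$ and impose $Zv=0$, which leaves the determinant unchanged. The Taylor coefficients of $R_v(s)$, and hence of $A_v(s)$ and $C_v(s)$, are polynomials in $v$. Those of $\theta(t-s)$ are linear in $\tau(t)$.

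Thus (10) is a system of polynomial equations in $(v,\tau,Z)$. By Hilbert's basis theorem, finitely many of them suffice. By the Tarski–Seidenberg theorem, the pairs $(v,\tau)$ for which the system has exactly one real solution form a semialgebraic set, and on this set the solution is semialgebraic. ∎

Parametrize the unit sphere by inverse stereographic projection $v(u)$, $u\in\mathbb R^k$. In polar coordinates,
$$g=dt^2+\sum g_{ij}(u,t)\,du_i\,du_j,\qquad g_{ij}=\langle A_v^\top A_v\,\partial_iv,\partial_jv\rangle.\tag{11}$$

**Lemma 5.** *There is an entire function $D\not\equiv0$ on $\mathbb C^k\times\mathbb C$, divisible by $\theta(t)$, with the following property. Let $\Omega\subset\{D\ne0\}$ be convex and open, and let it contain a real point $(u_0,t_0)$ with $t_0>0$. Then the germ of (11) at this point extends to a nondegenerate holomorphic metric on $\Omega$.*

*Proof.* Work in the fraction field of the real analytic functions on $\mathbb R^k\times(0,\infty)$. Let $\mathcal K$ be the subfield generated over $\mathbb R$ by the components of $u$ and $\tau(t)$. Its transcendence degree is the dimension of the Zariski closure $V$ of the set $\{(u,\tau(t))\}$.

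The graph of $(u,\tau)\mapsto\Phi(v(u),\tau)$ over the part of $V$ where it is defined is semialgebraic, of dimension at most $\dim V$. Its Zariski closure has the same dimension [7, §2.8]. Adjoining the entries of $Z$ to $\mathcal K$ therefore does not raise the transcendence degree, so these entries are algebraic over $\mathcal K$.

Since $\mathcal K$ is closed under $\partial_t$, the entries of $Z'$ are algebraic too. By (6), so are the $g_{ij}$. After clearing denominators, their minimal polynomials have entire coefficients. Let $D$ be the product of their leading coefficients, their discriminants, $\theta(t)$ and $1+\sum u_i^2$.

On $\Omega$ the roots of these polynomials are holomorphic functions, so the $g_{ij}$ extend. The extension is nondegenerate because $\det(g_{ij})=\theta(t)^2\big(2/(1+\sum u_i^2)\big)^{2k}$. ∎

### 3.5 The zeros of the density

**Lemma 6.** *Suppose $T<\infty$. Let $a$ be a zero of $\theta$ of order $q$ with $\operatorname{Im}a=T$. Then $q\le k$ and*
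$$\theta(a+t)=(-1)^q\,\theta(a-t).$$

*Proof.* **Step 1: a complex geodesic of length $a$.** Choose a real $u_0$ with $D(u_0,\cdot)\not\equiv0$. For all but countably many $t_0>0$, this function has no zero on the segment $\sigma$ from $s_1=t_0-a/2$ to $t_1=t_0+a/2$. Fix such a $t_0$. Lemma 5 extends $g$ to a neighborhood $\Omega$ of $\{u_0\}\times\sigma$, in which $\gamma(t)=(u_0,t)$ is a geodesic.

For a complex unit tangent vector $e$ near $\gamma'(t_0)$, with arbitrary base point, let $\gamma_e$ be the geodesic with $\gamma_e'(t_0)=e$. It is defined on a convex neighborhood of $\sigma$. Its Jacobi matrix $A_e(s,t)$ is holomorphic in $(e,s,t)$. Real unit vectors form a set of uniqueness among the complex ones, so (8) gives
$$\det A_e(s,t)=\theta(t-s).\tag{12}$$

**Step 2: the nullity for real $e$.** For real $e$, the curve $\gamma_e$ continues a geodesic of $X$. Its matrices $A$ and $C$ solve (2), so they continue from $t_0$ along $\sigma$. As $\det A=\theta$ has no zero on $\sigma$, the matrix $Z$ is holomorphic near $\sigma$. Inside $\mathcal S$ it agrees with the extension of Lemma 3. Therefore
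$$\operatorname{Im}Z(s_1)\ge0\ge\operatorname{Im}Z(t_1).$$

The normal Jacobi fields vanishing at both $s_1$ and $t_1$ are
$$J_b(t)=A(t)\big(Z(t)-Z(t_1)\big)b,\qquad b\in N:=\ker\big(Z(s_1)-Z(t_1)\big).$$
For $b\in N$, take the imaginary part of $\bar b^\top(Z(s_1)-Z(t_1))b=0$. This shows that $\operatorname{Im}Z(s_1)$ and $\operatorname{Im}Z(t_1)$ both annihilate $b$. Then the real part of $Z(s_1)-Z(t_1)$ annihilates $b$ as well. Hence $N$ is spanned by real vectors.

Let $b\in N$ be real and nonzero. The harmonic function $\operatorname{Im}\big(b^\top Z(t)b\big)$ vanishes at $t_1$ and is negative in the half-disc below $t_1$. Hopf's lemma gives $\operatorname{Re}\big(b^\top Z'(t_1)b\big)>0$. By (6),
$$\langle J_b'(t_1),J_{b'}'(t_1)\rangle=-b^\top Z'(t_1)b'.$$
In a real basis of $N$ this symmetric form has definite real part, so it is nondegenerate. Applying Lemma 2 to $A_e(s_1,\cdot)$ and using (12), we get $\dim N=q$. In particular $q\le k$.

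**Step 3: the focal submanifold.** By Step 2, $A_e(s_1,t_1)$ has rank $k-q$ for real $e$. Its minors of size $k-q+1$ then vanish for complex $e$ too. So the rank is $k-q$ for all $e$ near $\gamma'(t_0)$.

Consider the geodesics that leave $\gamma(s_1)$ at time $s_1$ with complex unit velocity $w$ near $\gamma'(s_1)$. Their position at time $t_1$ is a holomorphic function of $w$ of constant rank $k-q$. Its local image is a complex submanifold $\Sigma$ through $y=\gamma(t_1)$.

By Lemma 2, the normal space of $\Sigma$ at $y$ is spanned by $\gamma'(t_1)$ and the vectors $J_b'(t_1)$. It is nondegenerate, of dimension $q+1\ge2$. Its unit vectors therefore form a **connected** complex quadric $\mathcal Q$.

The velocities at time $t_1$ are unit normals to $\Sigma$, because the variation fields are normal Jacobi fields. They depend immersively on $w$, since the geodesic flow is locally biholomorphic. The unit normal bundle of $\Sigma$ has dimension $k$, so these velocities fill an open subset of it. In particular they cover a nonempty open subset $\mathcal Q_0$ of $\mathcal Q$.

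**Step 4: reflection.** For $\eta\in\mathcal Q$, let $S_\eta$ be the shape operator of $\Sigma$. Split $\eta^\perp$ into $T_y\Sigma$ and its $q$-dimensional orthogonal complement. Along $t\mapsto\exp_y(t\eta)$, let $Y_\eta$ solve (2) with
$$Y_\eta(0)=\mathrm{Id}\oplus0,\qquad Y_\eta'(0)=(-S_\eta)\oplus\mathrm{Id}.$$
Its columns span the variation fields of unit speed geodesics normal to $\Sigma$. We have $\det Y_\eta(t)=t^q+O(t^{q+1})$, and the Taylor coefficients are holomorphic in $\eta\in\mathcal Q$.

For $\eta\in\mathcal Q_0$, the normal Jacobi fields vanishing at $\gamma(s_1)$ are such variation fields. Both spaces have dimension $k$, so they coincide. By (12),
$$\det Y_\eta(t)=\kappa\,\theta(a+t),$$
and comparing leading terms shows that $\kappa\ne0$ does not depend on $\eta$. Since $\mathcal Q$ is connected, this identity of power series holds for every $\eta\in\mathcal Q$.

Finally, $Y_{-\eta}(t)=Y_\eta(-t)\,(\mathrm{Id}\oplus(-\mathrm{Id}))$. Taking determinants proves the lemma. ∎

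### 3.6 Density and asymptotic geometry: Proofs of Theorems 1 and 2

**The formula for $\theta$.** Suppose $T=\infty$. Then $0$ is the only zero of $\theta$, by Lemma 3. Hadamard's factorization theorem and parity give $\theta=t^k$. So $X$ is Ricci flat with Euclidean volume growth, and it is flat by the equality case of Bishop's inequality.

For nonflat $X$ we may thus rescale so that $T=\pi$. Let $a$ be a zero with $\operatorname{Im}a=\pi$. Lemma 6 and parity give $\theta(t+2a)=\pm\theta(t)$. This applies to the zero $i\pi$ too, so $\theta$ vanishes at the real number $2(a-i\pi)$. Hence $a=i\pi$.

Together with Lemma 3, this determines all zeros. They are the even multiples of $i\pi$, of order $k$, and the odd multiples, of some order $1\le q\le k$. Put $p=k-q$. The quotient $\theta/\theta_{p,q}$ is entire, zero-free, even and of order at most one, with value $1$ at $0$. Thus $\theta=\theta_{p,q}$. Admissibility is proved last.

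**Proof of Theorem 2 i).** Now $\tau(t)$ is a semialgebraic function of $r=\tanh(t/2)$. By Lemma 4, $Z$ is semialgebraic in $(v,r)$. Derivatives of smooth semialgebraic functions are semialgebraic, and $dt=2\,dr/(1-r^2)$. The claim follows from (6) and (11). ∎

**Proof of Theorem 2 ii).** By part i) and Sec. 3.1, each Weyl invariant $f$ is a bounded, continuous, semialgebraic function on the ball. Its cluster set at a boundary point is an interval. The frontier of its graph has dimension at most $n-1$ [7, §2.8], so this interval is a single point outside a set of dimension at most $n-2$. There are countably many Weyl invariants. Hence all of them have limits at almost every boundary point $v$. Fix such a $v$.

Differentiating (10) at $s=0$ gives $\operatorname{tr}Z=\theta'/\theta$. By (6),
$$\operatorname{tr}(A^\top A)^{-1}=-(\theta'/\theta)'\le\frac{k}{4\sinh^2(t/2)}.$$
So the least eigenvalue of $A^\top A$ tends to infinity, uniformly in the direction. By (11), metric balls of any fixed radius about $\gamma_v(t)$ shrink to the boundary point $v$.

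Pull $g$ back to $\mathbb R^n$ by normal coordinates at $\gamma_v(t_j)$. Since all $\nabla^jR$ are bounded, the Jacobi equation bounds all derivatives of these metrics on compact sets. Their determinants are fixed by $\theta$. A subsequence therefore converges smoothly to a Riemannian metric on $\mathbb R^n$.

The limit is complete, because the rays from $0$ are geodesics. It is harmonic with density $\theta$, and its Weyl invariants are constant. By Theorems A and B it is a model space up to scale. The zeros of (3) determine both the scale and the type, so it is a model space of type $(p,q)$. ∎

In particular $(p,q)$ is admissible, which completes the proof of Theorem 1. ∎

### 3.7 Local symmetry: Proof of Theorem 3

Let $X$ be the universal cover of $M$. If $X$ is compact or flat, we are done. Otherwise we normalize $\theta=\theta_{p,q}$.

**Proof of i).** Along a geodesic ray, a Weyl invariant $f$ is a bounded semialgebraic function of $\tanh(t/2)$. It therefore has a limit as $t\to\infty$.

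By Poincaré recurrence, for almost every unit vector $v$ of $M$ there are $t_j\to\infty$ with $\gamma_v'(t_j)\to v$. Then $f(\gamma_v(s))=\lim_jf(\gamma_v(s+t_j))$ is independent of $s$. Hence $df=0$, and $X$ is a model space by Theorems A and B.

The group $\pi_1(M)$ is a lattice in the isometry group of $X$, which must therefore be unimodular. So are its closed normal subgroups. Damek–Ricci groups are not unimodular, so Theorem C shows that $X$ is symmetric. ∎

For part ii), use the sign convention in which $R_{ijij}$ is a sectional curvature. A curvature tensor acts on all 2-tensors in two ways:
$$(\hat Rb)_{ij}=\sum R_{ijkl}b_{kl},\qquad(\mathring Rb)_{ik}=\sum R_{ijkl}b_{jl}.$$
The following identities of Ledger and Lichnerowicz are collected in [3, §2]. On a harmonic manifold with $\mathrm{Ric}=\rho g$, the quantities
$$\operatorname{tr}R_v^2\ \ (|v|=1),\qquad|R|^2,\qquad112\operatorname{tr}\hat R^3-32\operatorname{tr}\mathring R^3-27|\nabla R|^2$$
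are constant, and
$$|\nabla R|^2=\operatorname{tr}\hat R^3+4\operatorname{tr}\mathring R^3-2\rho|R|^2.\tag{13}$$
Hence the cubic form $E(R)=17\operatorname{tr}\hat R^3-28\operatorname{tr}\mathring R^3$ is constant. We also write $E$ for its symmetric trilinear form.

Let $I$ be an orthogonal complex structure on $\mathbb R^n$, with Kähler form $\omega$. The curvature tensor of complex projective space is
$$(R_0)_{ijkl}=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}+\omega_{ik}\omega_{jl}-\omega_{il}\omega_{jk}+2\omega_{ij}\omega_{kl}.$$

**Lemma 7.** *Let $n\ge4$. Consider the algebraic curvature tensors for which $\mathrm{Ric}$, the function $v\mapsto\operatorname{tr}R_v^2$, $|R|^2$ and $E$ are the same as for $R_0$. The orbit $O(n)R_0$ is open in this set.*

*Proof.* **The linear term.** On 2-tensors, let $\mathsf t$ be transposition, let $\mathsf jb=b(I\cdot,I\cdot)$, and let $\Pi_\alpha b=\langle\alpha,b\rangle\alpha$. Then
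$$\hat R_0=2+2\mathsf j+2\Pi_\omega\ \text{ on 2-forms},\qquad\mathring R_0=-\mathsf t+\mathsf{tj}+2\mathsf j+\Pi_g+\Pi_\omega .\tag{14}$$
Their squares are
$$8+8\mathsf j+(4n+16)\Pi_\omega\qquad\text{and}\qquad6+4\mathsf t-2\mathsf j-4\mathsf{tj}+(n+4)(\Pi_g+\Pi_\omega).$$

Let $W$ be a Ricci flat curvature tensor, and put $\beta=\langle\hat W\omega,\omega\rangle$. The Bianchi identity gives $\mathring W\omega=\frac12\hat W\omega$. The traces of $\hat W$ against $1,\mathsf j,\Pi_\omega$ are $0,\beta/2,\beta$. The traces of $\mathring W$ against $1,\mathsf t,\Pi_g$ vanish, and those against $\mathsf j,\mathsf{tj},\Pi_\omega$ are $\beta,\beta/2,\beta/2$. Consequently $\langle R_0,W\rangle=3\beta$, and
$$E(R_0,R_0,W)=17(4n+20)\beta-14(n-4)\beta=(18n+132)\langle R_0,W\rangle.\tag{15}$$

**A limiting direction.** Suppose that tensors $R_0+W_j$ in the set, lying outside the orbit, converge to $R_0$. After rotating them, we may assume that $R_0$ is a nearest point of the orbit. Pass to a subsequence with $W_j/|W_j|\to W$. Equality of norms gives $\langle R_0,W_j\rangle=-\frac12|W_j|^2$. Expanding $E(R_0+W_j)=E(R_0)$ and using (15), we obtain
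$$E(R_0,W,W)=9n+66\ge102.\tag{16}$$

The tensor $W$ is Ricci flat and orthogonal to the orbit. Differentiating $\langle R_0,W\rangle=3\beta$ with respect to $I$ shows that $\hat W\omega$ is $\mathsf j$-invariant. Linearizing the condition on $\operatorname{tr}R_v^2$ gives $W(v,Iv,v,Iv)=0$ for all $v$. The Laplacian of this quartic is $6(\hat W\omega)(v,Iv)$. Hence $\hat W\omega=0$.

**The quadratic term.** Let $I_a$ denote $I$ acting on the $a$-th slot. Put $\mu=\langle I_1I_2W,W\rangle$ and $\nu=\langle I_1I_3W,W\rangle$. The part of $W_{ijkl}$ that is skew in $i,k$ is $\frac12W_{ikjl}$. So (14) gives
$$\operatorname{tr}\hat R_0\hat W^2=2|W|^2+2\mu,\qquad\operatorname{tr}\mathring R_0\mathring W^2=-\tfrac12|W|^2+(\nu-\tfrac12\mu)+2\nu ,$$
and therefore
$$E(R_0,W,W)=48|W|^2+48\mu-84\nu .$$

Curvature tensors split orthogonally into subspaces on which $(I_1+I_2+I_3+I_4)^2=-\ell^2$, with $\ell\in\{0,2,4\}$. The quadratic form on the right has no cross terms between them. For a unit tensor in one of them, expanding the square gives $2\mu+4\nu=2-\ell^2/2$. The form then equals $6+90\mu+\frac{21}2\ell^2$.

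- For $\ell=0$ we have $\mu\le1$, and the value is at most $96$.
- For $\ell=2$ we have $I_1I_2=-I_3I_4$. Pair symmetry gives $\mu=0$, and the value is $48$.
- For $\ell=4$ we have $\mu=-1$, and the value is $84$.

Thus $E(R_0,W,W)\le96$, contradicting (16). ∎

**Proof of ii).** Here $q=1$. Harmonic surfaces have constant curvature, so assume $n\ge4$. By Theorem 2, the tensors $-4R$ at some sequence of points of $X$ converge to $R_0$, in suitable frames. The four quantities in Lemma 7 are constant on $X$, so for $-4R$ they agree everywhere with those of $R_0$.

By Lemma 7, the set of points at which $-4R\in O(n)R_0$ is nonempty and open. It is also closed, so it is all of $X$. The right side of (13) now has the same value as on complex hyperbolic space, namely zero. Hence $X$ is symmetric, with the curvature tensor of that space. ∎

**Proof of iii).** Suppose that $p>0$ and $q\ge2$. Then $2^j-p$ equals $q$ or $q-1$, so it lies strictly between $0$ and $d_q$. But $d_q$ is a power of two dividing $p<2^j$, so it divides $2^j-p$. This is impossible.

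Hence $q=1$ or $p=0$. The first case is part ii). In the second, $\theta=\sinh^kt$ and $\mathrm{Ric}=-kg$. The equality case of Bishop's inequality gives constant curvature $-1$. ∎

## 4 Implications for low dimensions and related work

Table 2 lists what the theorems allow in the first dimensions beyond five.

| $n$ | Admissible $(p,q)$ | Nonflat open harmonic manifolds |
|---|---|---|
| 6 | $(0,5),(4,1)$ | $\mathbb{RH}^6$, $\mathbb{CH}^3$ |
| 7 | $(0,6),(4,2)$ | $\mathbb{RH}^7$, or the density of the 7-dimensional Damek–Ricci space |
| 8 | $(0,7),(6,1),(4,3)$ | $\mathbb{RH}^8$, $\mathbb{CH}^4$, or the density of $\mathbb{HH}^2$ |
| 9 | $(0,8)$ | $\mathbb{RH}^9$ |
| 10 | $(0,9),(8,1)$ | $\mathbb{RH}^{10}$, $\mathbb{CH}^5$ |

*Table 2: Possibilities up to scale.*

In particular, seven is the smallest dimension of a complete counterexample to the Lichnerowicz conjecture.

### 4.1 Relation to previous work

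**Densities.** The closest earlier work is that of Nikolayevsky [15], who proved that $\theta$ is an exponential polynomial and settled dimension five. Ranjan and Shah [19] treated minimal horospheres, and Heber [11] classified the homogeneous examples. Itoh and Satoh [12] studied harmonic Hadamard manifolds of hypergeometric type, whose densities have the shape (3). Ramachandran and Ranjan [18] characterized real hyperbolic space by its density, and complex hyperbolic space under a Kähler hypothesis.

**Quotients.** Szabó [21] settled the compact, simply connected case. Closed manifolds of negative curvature were treated through the entropy rigidity of Besson, Courtois and Gallot [6], and Knieper [13] weakened the curvature hypothesis. The recent preprint [22] proves the conjecture for all closed manifolds, concluding with Knieper's rigidity theorem. Theorem 3 i) needs only finite volume and uses none of [6, 13, 22]. We claim no priority for the closed case, or for the statement on exponential growth in Sec. 2.1.

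**Methods.** The strategy of following geodesics through a feature map is taken from [10]. The curves (5) are screw lines in the sense of von Neumann and Schoenberg [16], and Besse [5] and Szabó [21] used such maps for harmonic manifolds. The sign of $\operatorname{Im}Z$ is modeled on Lempert and Szőke's theory of adapted complex structures [14]. Steps 3 and 4 of Lemma 6 are a complex version of the Allamigeon–Warner argument for real conjugate points [1, 5]. The link that we believe to be new is the uniqueness in (10). It makes the metric algebraic, and so lets that argument reach complex conjugate points.

## 5 Checks on examples

On a rank one symmetric model space, $Z$ has eigenvalues $\frac12\coth\frac t2$ and $\coth t$, with multiplicities $p$ and $q$. Both have negative imaginary part for $0<\operatorname{Im}t<\pi/2$. At $t=t_0+i\pi/2$ the second equals $\tanh t_0$, which is real and has positive derivative. This agrees with Lemma 3 and with Step 2 of Lemma 6.

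The constants in Lemma 7 can be tested for $n=4$. Let $W_0$ be the Weyl part of $R_0$. The nonzero eigenvalues of $\hat W_0$ are $8,-4,-4$, which gives $|W_0|^2=96$ and $E(W_0)=1152$. Adding an anti-self-dual tensor of norm $\varepsilon$, while shrinking $W_0$ to keep the total norm fixed, changes $E$ by $-\frac32\cdot12\,\varepsilon^2+O(\varepsilon^3)$. The proof of the lemma predicts the same leading term, $3(96-102)\varepsilon^2$.

## 6 Discussion and outlook

Requiring the diffusion kernel to depend only on distance leaves finitely many kernels in each dimension, up to scale. All of them occur on homogeneous spaces.

We have not shown that every open harmonic manifold is itself homogeneous. By Theorem 2, a counterexample would have Damek–Ricci limits with $q\ge2$ along almost every ray. It would therefore suffice to prove for these spaces a local rigidity statement of the kind that Lemma 7 provides for $q=1$. The first cases are $(p,q)=(4,2)$ and $(4,3)$. Our arguments also use completeness, and do not address the conjecture for incomplete metrics.
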